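\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,boxruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Maj}{Maj}

\title{The Distributed Cost of Derandomizing Local Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawarabayashi and Schwartzman showed that, given a legal $c$-coloring, the method of conditional expectations can be applied to any local utility function in $O(c)$ rounds. For cut functions they removed the dependence on $c$, at the price of a small loss in value. We ask how much a small loss buys for an arbitrary local utility function.

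Let $f$ be a sum of terms, each depending on a clique of at most $k$ nodes, and let $W$ be the total length of their ranges. We give a deterministic LOCAL algorithm that finds an assignment of value at least $\E[f]-\eps W$ in $\tilde O(k/\eps)+O(\log^*n+\log^*q)$ rounds, for any product distribution on an alphabet of size $q$. Discarding the terms that a defective coloring fails to separate, the previous approach, gives $O(k^2/\eps+\log^*n)$ rounds.

The dependence on $k/\eps$ is optimal up to polylogarithmic factors. For $k\ge2$ and $\eps\le1/100$, deterministic algorithms need $\Omega(k/\eps)$ rounds. Moreover, for every fixed $\delta>0$, a deterministic algorithm that is given a legal $c$-coloring needs $\Omega(c)$ rounds to guarantee a value above $\delta W$, even when a random assignment has expected value at least $(1-\delta)W$. Both lower bounds hold for Boolean variables. They require $n$ to be at least triply exponential in a polynomial of the bound, which suffices to exclude running times $o(k/\eps)+O(\log^*n)$ and $o(c)+O(\log^*n)$, respectively.
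\end{abstract}

\section{Introduction}

For many optimization problems, letting every node choose its value at random already gives a good solution, and it takes no communication. A sequential algorithm can match this solution deterministically by the method of conditional expectations, which fixes the variables one at a time. A distributed algorithm would like to fix many of them at once.

Kawarabayashi and Schwartzman \cite{KS} studied this task for \emph{local utility functions}, in which the effect of changing one variable can be computed from the variables of its neighbors. They proved two kinds of results. For every local utility function, the expectation can be matched in $O(c)$ rounds given a legal $c$-coloring, where $c$ may have to be as large as $\Delta+1$ for maximum degree $\Delta$. For cut functions much more is true. One may compute a weighted defective coloring with few colors and ignore the monochromatic edges. This loses an $\eps$ fraction of the weight and takes $O(\log^*n)$ rounds for constant $\eps$.

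A cut function is a sum of terms on edges, whereas a general local utility function is a sum of terms on cliques. This suggests a question: \emph{if a small loss is allowed, how fast can an arbitrary local utility function be derandomized?} It might be that $O(\log^*n)$ rounds always suffice for constant $\eps$. It might also be that almost every term needs its variables fixed at different times, for which the birthday bound suggests $k^2/\eps$ rounds on terms with $k$ variables.

Neither is the case. In terms of $k$ and $\eps$, the answer is $k/\eps$ up to polylogarithmic factors and additive $\log^*$ terms. In terms of $c$, the $O(c)$ bound of \cite{KS} is optimal, even if we only ask for a fixed small fraction of the expectation. Table~\ref{tab} summarizes the results.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Guarantee & This paper & Previous upper bound & Notes\\
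\midrule
$f\ge\E[f]-\eps W$ & $\tilde O(k/\eps)+O(\log^*n)$ & $O(k^2/\eps+\log^*n)$ & CONGEST, uniform bits\\
$f\ge\E[f]-\eps W$ & $\tilde O(k/\eps)+O(\log^*n+\log^*q)$ & $O(k^2/\eps+\log^*n)$ & LOCAL\\
$f\ge\E[f]-\eps W$ & $\Omega(k/\eps)$ & & $\eps\le1/100$, $(\dagger)$\\
$f>\delta W$ & $\Omega(c)$ & $O(c)$ & $(\dagger)$, $(\ddagger)$\\
\bottomrule
\end{tabular}
\caption{Deterministic round complexity for $k\ge2$. The previous bounds follow from \cite{KS,GK}, and $\tilde O$ hides factors polylogarithmic in $k/\eps$. $(\dagger)$ LOCAL model, uniform bits, $n$ at least triply exponential in a polynomial of the bound. $(\ddagger)$ Fixed $\delta<1/2$, a legal $c$-coloring is given, and $\E[f]\ge(1-\delta)W$.}
\label{tab}
\end{table}

\subsection{Tools and results}

We consider functions $f=\sum_e w_e\phi_e$, where each $\phi_e$ takes values in $[0,1]$ and depends on a clique of at most $k$ nodes, and we put $W=\sum_ew_e$. Nothing else is assumed about the $\phi_e$. In particular, they need not be low-degree polynomials or have pairwise estimators.

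Our algorithm (Theorem~\ref{thm:upper}) lets variables of the same term be fixed simultaneously. When two bits are fixed together, each greedily, the damage to a term is at most the absolute value of the corresponding second-level Fourier coefficient. By Parseval's identity, these $\binom k2$ values sum to at most $k$. A typical collision therefore costs $O(1/k)$ of the term, while discarding the term costs all of it. The coefficients change as variables are fixed, so we choose each batch of variables from the current coefficients, by a deterministic rounding procedure. Large alphabets are first shrunk to size polynomial in $k/\eps$. This takes $O(\log^*q)$ rounds, in each of which all nodes simultaneously replace their distributions by small samples.

Since the alphabet may be huge, a variable can be the whole random string of a node. We thus obtain an approximate derandomization of arbitrary local algorithms in time nearly linear in the size of a neighborhood (Corollary~\ref{cor}).

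The lower bounds (Theorems~\ref{thm:colors} and~\ref{thm:arity}) come from a discrepancy problem. Every clique has $K$ nodes and a vector of signs, and it wants the signed sum of its bits to be $O(\sqrt K)$. Random bits achieve this on most cliques. We show that a deterministic algorithm with $o(K)$ rounds can be made to fail on almost all of them.

For a distribution of inputs, the expected output of a node, given larger and larger neighborhoods, is a martingale that ends at $\pm1$. If the algorithm is fast, this martingale has few steps, so many nodes of a clique must move at the same step. We correlate their moves without changing the distribution seen by any one of them at that step. The martingales depend on the input distribution, which in turn is built from the martingales, and Brouwer's theorem resolves this circularity. The resulting distribution is then realized by a single finite instance.

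Three gaps remain. The upper and lower bounds in $k/\eps$ differ by a polylogarithmic factor. In terms of $\Delta$ alone, our lower bound for a constant-factor approximation is $\Omega(\sqrt\Delta)$, against an upper bound of $O(\Delta+\log^*n)$. Finally, our hard instances are very large, and they are padded with isolated nodes to supply enough identifiers. Some lower bound on $n$ is necessary, since network decomposition \cite{RG} matches the expectation in $\mathrm{polylog}\,n$ rounds.

\subsection{Previous research}

\noindent\textbf{Conditional expectations:}
The closest work is \cite{KS}, whose weighted defective coloring builds on \cite{Kuhn,Linial}. Independently, Ghaffari, Harris and Kuhn \cite{GHK} used conditional expectations and a coloring of a power graph to derandomize algorithms for locally checkable problems. Ghaffari and Kuhn \cite[Lemma~2.3]{GK} compute, in $O(C+\log^*n)$ rounds, a $C$-coloring in which at most a $2/C$ fraction of the edge weight is monochromatic. Using it with $C=\Theta(k^2/\eps)$ in the argument of \cite{KS} gives the $O(k^2/\eps+\log^*n)$ bound of Table~\ref{tab}. We know of no better earlier bound for arbitrary terms that has only an additive $\log^*n$ dependence on $n$ and none on $\Delta$.

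\smallskip\noindent\textbf{Local rounding:}
Gradual deterministic rounding was developed for matchings and hypergraph matchings \cite{Fischer,Harris}, for coloring \cite{GK}, and for general pairwise objectives by Faour et al.\ \cite{FGGKR}. Our Lemma~\ref{lem:batch} is a version of this technique for nonnegative polynomials of low degree. The idea that the second Fourier level controls the error of a process with many small steps appears in the work of Raz and Tal \cite{RT} and of Chattopadhyay et al.\ \cite{CHLT}.

\smallskip\noindent\textbf{Lower bounds:}
Ramsey arguments \cite{NS} give inapproximability results for constant-time and $o(\log^*n)$-time algorithms \cite{CHW,GHS}, including for Max-Cut \cite{BE}. Local optimization problems on directed cycles were classified in \cite{BKMSS}. Round elimination gives bounds linear in $\Delta$ for locally checkable problems such as maximal matching \cite{BBHORS}. There it suffices to force one error, whereas we must force errors almost everywhere. The approximation lower bounds of \cite{KMW} also apply to randomized algorithms, for which our problem needs no communication. We use lifts as in \cite{GHS,KMW}. Extending a distribution of neighborhoods by conditionally independent gluing, and realizing it in a finite graph, is close to a construction of Bordenave and Caputo \cite{BC}.

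\section{Preliminaries}

\noindent\textbf{The model:}
The network is a graph $G=(V,E)$ on $n$ nodes with distinct $O(\log n)$-bit identifiers. Communication is synchronous and local computation is free. Messages are unbounded in the LOCAL model and have $O(\log n)$ bits in the CONGEST model. We write $\log$ for the base 2 logarithm.

\smallskip\noindent\textbf{Local utility functions:}
Every node $v$ has a variable $X_v$ in an alphabet $A$ of size $q$. Following \cite{KS}, a function $f:A^V\to\mathbb R$ is a \emph{local utility function} if the change in $f$ caused by changing $X_v$ depends only on the old value, the new value and the variables of the neighbors of $v$. The following description is the M\"obius inversion behind the Hammersley--Clifford theorem \cite{Grimmett}.

\begin{lemma}
A function is a local utility function if and only if it is a sum of functions, each of which depends only on the variables of a clique.
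\end{lemma}
\begin{proof}
Such a sum is clearly local. Conversely, fix a symbol $a\in A$, and let $X^I$ agree with $X$ on $I\subseteq V$ and equal $a$ elsewhere. Put $f_S(X)=\sum_{I\subseteq S}(-1)^{|S\setminus I|}f(X^I)$. Then $f=\sum_Sf_S$, and $f_S$ depends only on the variables in $S$. If $S$ contains two nonadjacent nodes $u,v$, the effect of changing $X_v$ does not depend on $X_u$. The summands of $f_S$ then cancel in groups of four.
\end{proof}

Up to an additive constant we may therefore write
\[
f(X)=\sum_e w_e\phi_e(X),\qquad w_e\ge0,\qquad 0\le\phi_e\le1,\qquad W=\sum_ew_e.
\]
Each \emph{term} $e$ depends on the variables of a clique, which we also denote by $e$. Several terms may use the same clique. The \emph{arity} of $f$ is the largest size of these cliques. This representation is part of the input, and every node knows the terms that contain it.

\smallskip\noindent\textbf{Derandomization:}
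Every node is also given a distribution on $A$, and $\E[f]$ refers to independent variables with these distributions. By \emph{uniform bits} we mean the uniform distribution on $A=\{-1,1\}$. All nodes know $n$, $q$, $\eps$ and a bound $k\ge2$ on the arity. The goal is to find deterministically an assignment with $f(X)\ge\E[f]-\eps W$.

\smallskip\noindent\textbf{Fourier coefficients:}
A function $\phi:\{-1,1\}^k\to[0,1]$ has a unique expansion $\phi(X)=\sum_S\hat\phi(S)\prod_{v\in S}X_v$. Its mean is $\hat\phi(\emptyset)$ and $\sum_S\hat\phi(S)^2\le1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:level}
\sum_{|S|=j}|\hat\phi(S)|\le k^{j/2}.
\end{equation}

\smallskip\noindent\textbf{Colorings:}
A coloring is \emph{legal} if it has no monochromatic edge. A coloring of an edge-weighted graph is \emph{weighted $\eta$-defective} if, at every node, monochromatic edges carry at most an $\eta$ fraction of the incident weight.

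\begin{theorem}[\cite{Kuhn,KS}, see also {\cite[Lemma~6.1]{GK}}]\label{thm:defective}
Given a legal $c$-coloring and $\eta\in(0,1/4]$, a weighted $\eta$-defective coloring with $O(\eta^{-2})$ colors can be computed deterministically in $O(\log^*c)$ rounds, with $O(\log c)$-bit messages.
\end{theorem}

The statement in \cite{KS} has constant $\eta$ and starts from the identifiers. Its proof needs only a legal initial coloring, and its constants do not depend on $\eta$. If $c\le\eta^{-2}$ we simply keep the given coloring.

A coloring \emph{separates} a term if the nodes of the term have distinct colors. The next lemma is the method of \cite{KS}, stated for terms on cliques. We will use part (b) only with logarithmic arity.

\begin{lemma}\label{lem:slow}
Let $f$ have arity at most $s$, where $s\ge2$, and let $\eta\in(0,1]$. Suppose we are given a $c$-coloring that separates all terms.
\begin{enumerate}
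\item[(a)] In $O(\log^*c)$ rounds we can compute a coloring with $O(s^4/\eta^2)$ colors that separates all terms, except for terms of total weight at most $\eta W$.
\item[(b)] Let $g$ be any sum of functions of single variables, each known to its node. In $O(s^4/\eta^2+\log^*c)$ rounds we can find $X$ with $f(X)+g(X)\ge\E[f+g]-\eta W$. The symmetric statement holds for minimization.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each pair $\{u,v\}$ the total weight of the terms containing both nodes, and ignore pairs of weight zero. These weights sum to at most $s^2W$. Apply Theorem~\ref{thm:defective} with parameter $\eta/s^2$. The monochromatic pairs have weight at most $\eta W$, and every term that is not separated contains such a pair. This proves (a).

For (b), discard the terms that are not separated, and call the remaining sum $f'$. Go over the color classes. Each node of the current class chooses the value that maximizes the conditional expectation of $f'+g$ and announces it. Nodes of one class share no remaining term, so the conditional expectation never decreases. At the end, $f(X)+g(X)\ge f'(X)+g(X)\ge\E[f'+g]\ge\E[f+g]-\eta W$. For minimization, replace $\phi_e$ by $1-\phi_e$ and $g$ by $-g$.
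\end{proof}

\section{Derandomization in nearly linear time}

In this section $\eps\in(0,1/2]$ and $\kappa=k/\eps$. We first show how to choose a batch of variables that is about as harmless as a random batch. We use it to handle uniform bits, and then reduce general alphabets to bits.

\subsection{Choosing a batch}

Let $U\subseteq V$. For $B\subseteq U$ consider two functions
\[
\lin(B)=\sum_{v\in B}b_v,\qquad \cost(B)=\sum_{S\subseteq B}a_S.
\]
The $b_v$ are arbitrary reals. The $a_S$ are nonnegative, and they vanish unless $S$ is a clique with $2\le|S|\le s$ that is separated by a given $c$-coloring. Each node knows the coefficients that involve it. A \emph{$p$-sample} of a set keeps every element independently with probability $p$.

Applying Lemma~\ref{lem:slow} directly would be too slow, because the range of a monomial can be $p^{-s}$ times its expectation. We therefore thin out $U$ gradually.

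\begin{lemma}\label{lem:batch}
Let $p\in(0,1/2]$, let $B^*$ be a $p$-sample of $U$, and put $h=\lceil s\ln(1/p)\rceil$. In $O(h(s^4h^2+\log^*c))$ rounds we can deterministically find $B\subseteq U$ with
\[
\lin(B)+\cost(B)\le\E[\lin(B^*)]+3\,\E[\cost(B^*)].
\]
\end{lemma}
\begin{proof}
Put $\theta=p^{1/h}$, so that $\theta^{-s}\le3$. For $0\le i\le h$ define $\beta_i=(1+1/h)^{h-i}$ and
\[
\lin_i(B)=\theta^{h-i}\lin(B),\qquad \cost_i(B)=\sum_{S\subseteq B}\theta^{(h-i)|S|}a_S.
\]
We construct sets $U=B_0\supseteq B_1\supseteq\dots\supseteq B_h$.

On a $\theta$-sample of $B_{i-1}$, the expectations of $\lin_i$ and $\cost_i$ are $\lin_{i-1}(B_{i-1})$ and $\cost_{i-1}(B_{i-1})$. As a function of the indicator variables of the sample, $\cost_i$ has arity at most $s$ and total weight $\cost_i(B_{i-1})\le3\cost_{i-1}(B_{i-1})$. Apply Lemma~\ref{lem:slow}(b) with $\eta=1/(3h)$ to minimize $\lin_i+\beta_i\cost_i$. It gives $B_i\subseteq B_{i-1}$ with
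\[
\lin_i(B_i)+\beta_i\cost_i(B_i)\le\lin_{i-1}(B_{i-1})+\beta_i(1+1/h)\cost_{i-1}(B_{i-1}).
\]
Since $\beta_i(1+1/h)=\beta_{i-1}$, these inequalities chain. We have $\beta_h=1$ and $\beta_0\le3$, so $B=B_h$ satisfies the claim.
\end{proof}

\subsection{Uniform bits}

Assume that the variables are uniform bits, and that a coloring with $\kappa^{O(1)}$ colors separates all terms. Set
\[
p=\frac1{\kappa\ln\kappa},\qquad s=\lceil2\log(1/p)\rceil,\qquad R=\Big\lceil\frac{\ln\kappa}p\Big\rceil,\qquad \lambda_i=\frac{(1-p)^{-i}}\kappa.
\]
Then $pk\le1/2$ and $\lambda_R\ge1$. For $B\subseteq V$ let $\vol(B)=\sum_ew_e|e\cap B|$.

Algorithm~\ref{alg} maintains the set $U$ of nodes whose bits are not yet fixed. Let $\psi_e$ be $\phi_e$ with the fixed bits substituted. For $S\subseteq e\cap U$ put
\[
a_{e,S}=\begin{cases}|\hat\psi_e(S)|&\text{if }2\le|S|<s,\\ 2k&\text{if }|S|=s,\\ 0&\text{otherwise,}\end{cases}
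\qquad\text{and let}\qquad
\cost(B)=\sum_ew_e\sum_{S\subseteq e\cap B}a_{e,S}.
\]
Since $e$ is a clique, all its nodes can compute these numbers from the announced bits.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\texttt{FixBits}$(f,\eps)$}\label{alg}
$U=V$\;
\For{$i$ from $1$ to $R$}{
Compute the current functions $\psi_e$ and the coefficients of $\cost$\;
Choose $B\subseteq U$ by Lemma~\ref{lem:batch}, with $\lin(B)=-\lambda_i\vol(B)$\;
\ForEach{$v\in B$ simultaneously}{
Set $X_v$ to the sign of $\sum_{e\ni v}w_e\hat\psi_e(\{v\})$, or to $1$ if this sum is zero\;
Announce $X_v$\;}
$U=U\setminus B$\;}
Set $X_v=1$ for all $v\in U$\;
\end{algorithm}

\begin{lemma}\label{lem:damage}
In any iteration, fixing the bits of $B$ decreases the conditional expectation of $f$ by at most $\cost(B)$. For a $p$-sample $B^*$ of $U$ we have $\E[\cost(B^*)]\le4p^2kW$.
\end{lemma}
\begin{proof}
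The conditional expectation of $\phi_e$ changes by
\[
\sum_{v\in e\cap B}\hat\psi_e(\{v\})X_v+\rho_e,\qquad\text{where}\quad\rho_e=\sum_{S\subseteq e\cap B,\ |S|\ge2}\hat\psi_e(S)\prod_{v\in S}X_v.
\]
By the choice of the bits, the weighted sum of the linear parts is nonnegative. If $|e\cap B|<s$, then $|\rho_e|\le\sum_{S\subseteq e\cap B}a_{e,S}$ by the triangle inequality. Otherwise this sum is at least $2k$. The total change is at most $1$ in absolute value and the linear part is at most $k$, so $|\rho_e|\le k+1\le2k$. This proves the first claim.

For the second claim, use \eqref{eq:level}, $pk\le1/2$ and $2^{-s}\le p^2$:
\[
\sum_Sp^{|S|}a_{e,S}\le\sum_{j\ge2}(p\sqrt k)^j+2k(pk)^s\le2p^2k+2p^2k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bits}
Algorithm~\ref{alg} runs in $O(\kappa\log^{12}\kappa)$ rounds and returns $X$ with $f(X)\ge\E[f]-25\eps W$.
\end{lemma}
\begin{proof}
Let $U_i$ be the set $U$ after iteration $i$, and let $F_i$ be the conditional expectation of $f$ at that time. By Lemmas~\ref{lem:batch} and~\ref{lem:damage}, the batch of iteration $i$ satisfies
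\[
\cost(B)-\lambda_i\vol(B)\le-p\lambda_i\vol(U_{i-1})+12p^2kW.
\]
Also $F_i\ge F_{i-1}-\cost(B)$ and $(1-p)\lambda_i=\lambda_{i-1}$. Hence
\[
F_i-\lambda_i\vol(U_i)\ge F_{i-1}-\lambda_{i-1}\vol(U_{i-1})-12p^2kW.
\]
Initially $F_0=\E[f]$ and $\lambda_0\vol(V)\le\eps W$. The last line of the algorithm affects only terms that meet $U_R$, so it loses at most $\vol(U_R)\le\lambda_R\vol(U_R)$. Since $R\le2(\ln\kappa)/p$, we obtain
\[
f(X)\ge\E[f]-\eps W-12Rp^2kW\ge\E[f]-25\eps W.
\]
There are $R=O(\kappa\log^2\kappa)$ iterations. In Lemma~\ref{lem:batch} we have $s=O(\log\kappa)$ and $h=O(\log^2\kappa)$, so each iteration takes $O(\log^{10}\kappa)$ rounds.
\end{proof}

\subsection{General alphabets}

Encoding the symbols directly by bits would make the running time polynomial in $\log q$. We avoid this by shrinking the alphabet first. A node can choose a small sample that is representative for every possible choice of its neighbors, so all nodes can do so at once. A \emph{list} below may contain repeated symbols.

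\begin{lemma}\label{lem:alphabet}
In $O(\log^*q+\log^*\kappa)$ LOCAL rounds, every node can replace its distribution by the uniform distribution on a list of $2^b$ symbols, where $b=O(\log\kappa)$, so that $\E[f]$ changes by at most $\eps W$.
\end{lemma}
\begin{proof}
Put $q_0=\max\{q,\kappa^{100}\}$, and let $q_{i+1}$ be the least power of two that is at least $(\kappa\log q_i)^3$. Before step $i$, every distribution has support of size at most $q_i$. The step replaces it by the uniform distribution on a list of $q_{i+1}$ symbols from its support. We stop as soon as $q_{i+1}<\kappa^{100}$.

At the start of a step, neighbors exchange their distributions. Order the nodes of each term by their identifiers. For $v\in e$, consider the functions of $X_v$ obtained from $\phi_e$ by fixing the earlier variables to symbols in their supports and averaging over the old distributions of the later ones. There are at most $q_i^k$ such functions. Let $d(v,e)$ be the largest absolute difference, over these functions, between the old mean and the mean on the new list of $v$. For a list of independent samples, Hoeffding's maximal inequality gives
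\[
\E[d(v,e)]\le\sqrt{\frac{\ln(2q_i^k)}{2q_{i+1}}}\le\sqrt{\frac{k\log q_i}{q_{i+1}}}\le\frac{\eps}{k\log q_i}.
\]
Node $v$ chooses a list that minimizes $\sum_{e\ni v}w_ed(v,e)$.

Within a term $e$, replace the old distributions by the new ones from the first node to the last. The replacement at $v$ changes the mean of $\phi_e$ by at most $d(v,e)$. Thus the step changes $\E[f]$ by at most $\sum_v\sum_{e\ni v}w_ed(v,e)\le\eps W/\log q_i$.

In every executed step $q_i\ge\kappa^{100}\ge2^{200}$, and so $q_{i+1}\le\sqrt{q_i}$. The numbers $1/\log q_i$ therefore sum to less than $1$. If $\log q_i\ge\kappa$ then $q_{i+1}\le2\log^6q_i$, and otherwise $q_{i+1}\le2\kappa^6$ and we stop. Hence there are $O(\log^*q_0)$ steps.
\end{proof}

Combining the three procedures gives the main result of this section.

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $\eps\in(0,1/2]$. For every local utility function $f$ of arity at most $k$ and total weight $W$, and every product distribution on an alphabet of size $q$, a deterministic LOCAL algorithm finds $X$ with $f(X)\ge\E[f]-\eps W$ in
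\[
O\Big(\frac k\eps\log^{14}\frac k\eps+\log^*n+\log^*q\Big)
\]
rounds. For uniform bits, $O(\frac k\eps\log^{12}\frac k\eps+\log^*n)$ rounds suffice in the CONGEST model.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:slow}(a) to the identifiers, with $s=k$ and $\eta=\eps$, and discard the terms that are not separated. This loses at most $\eps W$, and the remaining terms are separated by $\kappa^{O(1)}$ colors. Next apply Lemma~\ref{lem:alphabet}, after which each variable is determined by $b$ uniform bits.

We fix the first bit of all variables, then the second, and so on. At each stage, the conditional expectation of a term is a $[0,1]$-valued function of the current bits of its nodes. So Algorithm~\ref{alg} applies, and we run it with parameter $\eps/b$. The $b$ stages lose at most $25\eps W$ and take $O(b^2\kappa\log^{12}\kappa)$ rounds. The total loss is at most $27\eps W$, and we rescale $\eps$.

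For uniform bits we skip Lemma~\ref{lem:alphabet} and have $b=1$. All weights and coefficients are computed locally. Apart from the messages of Theorem~\ref{thm:defective}, nodes send only colors, membership bits and their final values.
\end{proof}

\begin{corollary}\label{cor}
Consider a randomized algorithm that uses at most $b$ random bits per node. Suppose every node has a score in $[0,1]$ that is determined by the graph, inputs and random bits within distance $t\ge1$, and that every ball of radius $t$ has at most $k$ nodes. Given these parameters, the random bits can be fixed deterministically, with an average score of at least its expectation minus $\eps$, in $t\cdot(\tilde O(k/\eps)+O(\log^*n+\log^*b))$ LOCAL rounds.
\end{corollary}
\begin{proof}
A ball of radius $t$ is a clique of the power graph $G^{2t}$. Apply Theorem~\ref{thm:upper} to this graph, with one term of weight $1$ per score and $q=2^b$.
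\end{proof}

Here one may take $k=\Delta^t+1$, whereas the lossless method of \cite{GHK} goes over the up to $\Delta^{2t}+1$ classes of a legal coloring of $G^{2t}$.

\section{Lower bounds}

A \emph{signed system of order $K$} is a graph with a legal $K$-coloring that is an edge-disjoint union of $K$-cliques. Every node is either isolated or lies in exactly $K$ of these cliques. Every clique $e$ has a sign vector $\sigma_e\in\{-1,1\}^e$. Each node knows its color and the cliques that contain it, including their signs, and it outputs $X_v\in\{-1,1\}$. It may also know $n$ and the number of cliques. Put
\[
S_e=\sum_{u\in e}\sigma_{e,u}X_u,
\]
and call $e$ \emph{$t$-balanced} if $|S_e|\le t\sqrt K$. With uniform bits, a clique is $t$-balanced with probability at least $1-1/t^2$.

Until Section~\ref{sec:hard} we fix $t\ge1$, an integer $r\ge0$, an integer
\begin{equation}\label{eq:K}
K\ge2304\,t^8(r+2),
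\end{equation}
and a deterministic $r$-round LOCAL algorithm. We put $T=r+1$. Our goal is a signed system on which the algorithm balances few cliques.

\subsection{Removing the identifiers}\label{sec:ids}

The \emph{incidence graph} of a system joins every node to the cliques that contain it. All distances in this section are measured in this graph. The proofs of the next two standard lemmas are in the appendix.

\begin{lemma}\label{lem:girth}
There is a system $H$ of order $K$, without signs or isolated nodes, that has $L=2^{O(K\log K)}$ nodes and $L$ cliques, and whose incidence graph has girth greater than $4K$.
\end{lemma}

\begin{lemma}\label{lem:box}
If $N>LM^2\chi^{M^L}$, then every coloring of $[N]^L$ with $\chi$ colors has a monochromatic product $I_1\times\dots\times I_L$ with $|I_1|=\dots=|I_L|=M$.
\end{lemma}

For a node $v$ and a clique $e$ of $H$, let $\Gamma_j(v)$ be the set of cliques within distance $2j-1$ of $v$, and let $\Gamma_j(e)$ be the set of cliques within distance $2j$ of $e$. Thus $\Gamma_0(v)=\emptyset$ and $\Gamma_0(e)=\{e\}$. After $r$ rounds, node $v$ can know only the signs on $\Gamma_T(v)$. Balls of radius $2T+1$ are trees, which gives two properties.
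\begin{enumerate}
\item[(P1)] For $0\le j<T$, the sets $\Gamma_j(e)$ with $e\ni v$ have union $\Gamma_{j+1}(v)$, and any two of them intersect in $\Gamma_j(v)$.
\item[(P2)] For $1\le j\le T$, the sets $\Gamma_j(u)$ with $u\in e$ have union $\Gamma_j(e)$, and any two of them intersect in $\Gamma_{j-1}(e)$.
\end{enumerate}

Put $M=KL2^{KL}$. A \emph{lift} of $H$ has $M$ copies of every node and of every clique. For each incidence $v\in e$, the copies of $v$ are joined to the copies of $e$ by a perfect matching. Colors and port numbers are inherited from $H$, and every copy of a clique may receive its own sign vector. A ball of radius $2T+1$ in a lift projects bijectively onto the corresponding ball of $H$, and we identify the two.

\begin{lemma}\label{lem:ids}
There is a number $n_0(K)=2^{2^{2^{O(K\log K)}}}$ with the following property. For every $n\ge n_0(K)$ there are functions $x_v$, one for each node $v$ of $H$, from the signs on $\Gamma_T(v)$ to $\{-1,1\}$, such that every signed lift can be padded with isolated nodes and given the identifiers $1,\dots,n$ so that each copy of $v$ outputs $x_v$ of the signs around it.
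\end{lemma}
\begin{proof}
Reserve disjoint blocks of $N=\lfloor n/L\rfloor$ identifiers, one block for each node of $H$. A choice of one identifier from each block determines, for each $v$, the output of $v$ as a function of the signs on $\Gamma_T(v)$. Here the global parameters are those of a lift padded to $n$ nodes. Color the choice by this tuple of functions, using at most $\chi=2^{L2^{KL}}$ colors.

For $n_0(K)$ as stated, Lemma~\ref{lem:box} gives sets $I_v$ of $M$ identifiers on which the tuple is constant. Call this tuple $(x_v)$. Give the copies of $v$ the identifiers in $I_v$, and give the unused identifiers to isolated nodes. The view of a node contains at most one copy of each node of $H$, so its identifiers extend to an element of $\prod_vI_v$. The claim follows.
\end{proof}

From now on $n\ge n_0(K)$ and the functions $x_v$ are fixed.

\subsection{The adversary}

We construct distributions $P_j^v$ of the signs on $\Gamma_j(v)$ and $P_j^e$ of the signs on $\Gamma_j(e)$, for $0\le j\le T$. They will have full support and be \emph{consistent}: whenever $v\in e$, each distribution in the sequence
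\[
P_0^v,\ P_0^e,\ P_1^v,\ P_1^e,\ \dots,\ P_T^v,\ P_T^e
\]
is a marginal of the next one. They need not be marginals of a single distribution on all of $H$, which is why we will pass to a lift.

The construction depends on a \emph{guess} $m$. A guess consists of functions $m_j^v$ from the signs on $\Gamma_j(v)$ to $[-1,1]$, for all $v$ and $0\le j\le T$. We think of $m_j^v$ as a prediction of the output of $v$. The distributions are defined in the order displayed above, for all nodes and cliques together.

\smallskip\noindent\textbf{Nodes:}
The distribution $P_0^v$ is trivial. To sample $P_{j+1}^v$, first sample $P_j^v$. Then, independently for each $e\ni v$, extend the signs to $\Gamma_j(e)$ according to the conditional distribution under $P_j^e$. By (P1) this is well defined, and it has each $P_j^e$ as a marginal.

\smallskip\noindent\textbf{Cliques:}
Each clique $e$ runs a process with steps $j=0,\dots,T$. Step $j$ draws an auxiliary coin $\omega_j\in\{-1,0,1\}$ and extends the signs to $\Gamma_j(e)$. We define $P_j^e$ as the distribution of the signs after this step. The new signs consist of one \emph{piece} for each $u\in e$. A piece has a reference distribution $\nu_{j,u}$ and determines an increment $y_{j,u}$, as follows.
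\begin{itemize}
\item For $j=0$, the piece is $\sigma_{e,u}$, the distribution $\nu_{0,u}$ is uniform, and $y_{0,u}=\sigma_{e,u}m_0^u$.
\item For $j\ge1$, the piece consists of the signs on $\Gamma_j(u)\setminus\Gamma_{j-1}(e)$. By (P2) these pieces are disjoint. The distribution $\nu_{j,u}$ is $P_j^u$ conditioned on the signs on $\Gamma_{j-1}(e)$, and
\[
y_{j,u}=\sigma_{e,u}\big(m_j^u-\E_{\nu_{j,u}}[m_j^u]\big).
\]
\end{itemize}
In both cases $|y_{j,u}|\le2$ and $\E_{\nu_{j,u}}[y_{j,u}]=0$. Put
\[
s_{j,u}=\E_{\nu_{j,u}}[y_{j,u}^2],\qquad s_j=\sum_{u\in e}s_{j,u},\qquad Z_j=\frac14\sum_{i=0}^j\omega_is_i,\qquad Z_{-1}=0,\qquad\lambda=2t\sqrt K.
\]
Note that $s_j$ is known before step $j$. Let $h(z)$ equal $0$ for $|z|\le\lambda$, equal $1$ for $|z|\ge2\lambda$, and be linear in $|z|$ in between. The step is given as Algorithm~\ref{alg:adv}.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Step $j$ of the process of a clique $e$}\label{alg:adv}
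\eIf{some earlier coin is $0$}{$\omega_j=0$\;}{Set $\omega_j=0$ with probability $h(Z_{j-1})$, and otherwise let $\omega_j$ be a uniform sign\;}
Independently for each $u\in e$, draw its piece with density $1+\omega_jy_{j,u}/4$ relative to $\nu_{j,u}$\;
\end{algorithm}

The densities lie in $[1/2,3/2]$ and have mean $1$. Given the past, $\omega_j$ has mean zero, so each piece on its own has distribution exactly $\nu_{j,u}$. Hence $P_j^u$ is a marginal of $P_j^e$, and consistency and full support follow by induction.

Given the past and $\omega_j$, on the other hand, the increments are independent and $y_{j,u}$ has mean $\omega_js_{j,u}/4$. So the coin pushes all nodes of the clique in the same direction, and $Z_j$ is the accumulated push. The pushing stops once $|Z_j|$ is large.

\begin{lemma}\label{lem:fixed}
There is a guess $m$ such that, for all $v$ and $j$, the function $m_j^v$ is the conditional expectation of $x_v$ under $P_T^v$, given the signs on $\Gamma_j(v)$.
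\end{lemma}
\begin{proof}
The guesses form a finite-dimensional cube. Map a guess to the tuple of conditional expectations under the distributions it defines. By induction over the construction, the probability of each history of signs and coins is continuous in $m$, because $h$ is continuous and we condition only on events of positive probability. So this is a continuous map from the cube to itself. By Brouwer's theorem it has a fixed point.
\end{proof}

\subsection{Most cliques are unbalanced}

Fix the guess of Lemma~\ref{lem:fixed}. In particular $m_T^v=x_v$. For $u\in e$ and $j<T$, let $\bar m_j^{u,e}$ be the conditional expectation of $x_u$ under $P_T^u$, given the signs on $\Gamma_j(e)$. Under $P_T^u$, the sequence
\begin{equation}\label{eq:mart}
m_0^u,\ \bar m_0^{u,e},\ m_1^u,\ \bar m_1^{u,e},\ \dots,\ m_T^u=x_u
\end{equation}
is a martingale. By consistency, $y_{j,u}=\sigma_{e,u}(m_j^u-\bar m_{j-1}^{u,e})$ for $j\ge1$. Therefore
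\begin{equation}\label{eq:split}
\sigma_{e,u}x_u=\sum_{j=0}^Ty_{j,u}+\sigma_{e,u}R_{u,e},\qquad\text{where}\quad R_{u,e}=\sum_{j=0}^{T-1}\big(\bar m_j^{u,e}-m_j^u\big).
\end{equation}
All these quantities are functions of the signs on $\Gamma_T(u)$. They have the same distribution in the process of $e$ as under $P_T^u$.

The remainder $R_{u,e}$ measures how $u$ responds to what it learns through $e$. A node cannot respond strongly to all of its cliques.

\begin{lemma}\label{lem:energy}
For every node $u$ we have $\sum_{e\ni u}\E[R_{u,e}^2]\le1$. For every $e\ni u$ we have $\sum_j\E[y_{j,u}^2]\le1$ in the process of $e$.
\end{lemma}
\begin{proof}
The initial value and the differences of the martingale \eqref{eq:mart} are orthogonal, and $x_u^2=1$. This gives the second claim. It also gives $\E[R_{u,e}^2]=\sum_j\E[(\bar m_j^{u,e}-m_j^u)^2]$.

Fix $j<T$, and put $d=m_{j+1}^u-m_j^u$ and $d_e=\bar m_j^{u,e}-m_j^u$. Given the signs on $\Gamma_j(u)$, the $d_e$ have mean zero, and they are independent by the construction of $P_{j+1}^u$. Hence they are orthogonal. Each $d_e$ is a conditional expectation of $d$, so $\E[dd_e]=\E[d_e^2]$. It follows that
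\[
0\le\E\Big[\Big(d-\sum_{e\ni u}d_e\Big)^2\Big]=\E[d^2]-\sum_{e\ni u}\E[d_e^2].
\]
Now sum over $j$ and use $\sum_j\E[(m_{j+1}^u-m_j^u)^2]\le1$.
\end{proof}

\begin{lemma}\label{lem:unbalanced}
Choose a clique $e$ of $H$ uniformly, run its process, and let every $u\in e$ output $x_u$. Then $e$ is $t$-balanced with probability at most $8/t^2$.
\end{lemma}
\begin{proof}
Since $H$ has equally many nodes and cliques, Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:R}
\E\Big[\sum_{u\in e}R_{u,e}^2\Big]\le1.
\end{equation}
We bound three events.

\smallskip\noindent\emph{The sum $S_e$ is close to $Z_T$.}
By \eqref{eq:split},
\[
S_e-Z_T=\sum_{j,u}\big(y_{j,u}-\omega_js_{j,u}/4\big)+\sum_u\sigma_{e,u}R_{u,e}.
\]
Given the past and $\omega_j$, the summands of step $j$ in the first sum are independent and have mean zero. So all summands of this sum are orthogonal, and its second moment is at most $\E[\sum_{j,u}y_{j,u}^2]\le K$. The second sum has second moment at most $K$, by Cauchy--Schwarz and \eqref{eq:R}. Hence $\E[(S_e-Z_T)^2]\le4K$, and
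\begin{equation}\label{eq:one}
\Pr\big[|S_e-Z_T|\ge t\sqrt K\big]\le4/t^2.
\end{equation}

\smallskip\noindent\emph{The total variance is rarely small.}
Let $\mathcal A$ be the event $\sum_js_j\le K/t^2$, and put
\[
Y_u=\sum_jy_{j,u}\,\one[s_0+\dots+s_j\le K/t^2].
\]
The indicator is known before step $j$. Given the past, $y_{j,u}$ has mean zero and second moment $s_{j,u}$. Thus $\E[\sum_uY_u^2]\le K/t^2$. On $\mathcal A$ all indicators equal $1$, so \eqref{eq:split} gives $1\le2Y_u^2+2R_{u,e}^2$ for every $u\in e$. Summing over $u$ and using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:two}
\Pr[\mathcal A]\le2/t^2+2/K.
\end{equation}

\smallskip\noindent\emph{Large variance in few steps makes $|Z_T|$ large.}
Let $\mathcal B$ be the event $|Z_T|<\lambda$. Let $J_j$ be the indicator that $s_0,\dots,s_j$ are all less than $16\lambda$, and put $Z'=\frac14\sum_j\omega_js_jJ_j$. If the last nonzero summand has index $j$, then $Z'=Z_j$, and we have $|Z_{j-1}|<2\lambda$ and $s_j/4<4\lambda$. Hence $|Z'|\le6\lambda$. The summands are martingale differences, so
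\[
\E\Big[\sum_j\omega_j^2s_j^2J_j\Big]=16\,\E[(Z')^2]\le576\lambda^2.
\]
A zero coin freezes $Z$ at an absolute value above $\lambda$. So on $\mathcal B$ no coin is zero. Then $|Z_j|<2\lambda$ for all $j$, every step has size $s_j/4<4\lambda$, and all $J_j$ equal $1$. On $\mathcal B\setminus\mathcal A$, Cauchy--Schwarz now gives
\[
\sum_j\omega_j^2s_j^2J_j=\sum_js_j^2\ge\frac{K^2}{t^4(T+1)}.
\]
By Markov's inequality and \eqref{eq:K},
\begin{equation}\label{eq:three}
\Pr[\mathcal B\setminus\mathcal A]\le\frac{576\lambda^2t^4(T+1)}{K^2}=\frac{2304\,t^6(r+2)}K\le\frac1{t^2}.
\end{equation}

If $e$ is $t$-balanced, then $\mathcal B$ occurs or $|S_e-Z_T|\ge t\sqrt K$. Adding \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, and using $2/K\le1/t^2$, completes the proof.
\end{proof}

We now turn the distributions into a single instance.

\begin{lemma}\label{lem:main}
Assume \eqref{eq:K} and $n\ge n_0(K)$. For every deterministic $r$-round algorithm there is an $n$-node signed system of order $K$, with at least one clique, on which at most a $9/t^2$ fraction of the cliques end up $t$-balanced.
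\end{lemma}
\begin{proof}
We build a signed lift of $H$. For each node $v$ and each assignment $\alpha$ of signs to $\Gamma_T(v)$, give $\lfloor MP_T^v(\alpha)\rfloor$ copies of $v$ the \emph{type} $\alpha$. Similarly, give $\lfloor MP_T^e(\beta)\rfloor$ copies of each clique $e$ the type $\beta$. At most $2^{KL}$ copies of each clique remain untyped.

Let $v\in e$. By consistency, at most $\lfloor MP_T^v(\alpha)\rfloor$ copies of $e$ have a type that restricts to $\alpha$. So we can match the typed copies of $e$ to distinct copies of $v$ whose types agree with theirs on $\Gamma_T(v)$. Complete the matching arbitrarily. A typed copy of $e$ receives the sign vector that its type assigns to $e$. Untyped copies receive arbitrary signs.

Call a copy of a clique \emph{good} if all cliques within distance $2T$ of it are typed. We claim that the actual signs around a good copy equal its type. Take a path of length at most $2T$ from it to a copy of some clique $e'$. Two consecutive cliques on this path share a copy of some node $u$, so their types agree on $\Gamma_T(u)$. This set contains $e'$. Hence all clique types along the path assign the same vector to $e'$, and for the last clique this is its actual sign vector. This proves the claim.

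Assign identifiers by Lemma~\ref{lem:ids}. By the claim and Lemma~\ref{lem:unbalanced}, the good $t$-balanced copies form at most an $8/t^2$ fraction of all $ML$ copies. There are at most $L2^{KL}$ untyped cliques, and each is within distance $2T$ of at most $L$ cliques. So the fraction of copies that are not good is at most $L2^{KL}/M=1/K\le1/t^2$.
\end{proof}

\subsection{Hard utility functions}\label{sec:hard}

The first consequence is that the $O(c)$ bound of \cite{KS} cannot be improved for general local utility functions, even at the price of an arbitrarily large constant factor in the value.

\begin{theorem}\label{thm:colors}
There is an absolute constant $\gamma>0$ such that the following holds for all $\delta\in(0,1)$, all $c\ge2$ and all $n\ge n_0(c)$. For every deterministic LOCAL algorithm with at most $\gamma\delta^4c-2$ rounds, there are an $n$-node graph of maximum degree $c(c-1)$, a legal $c$-coloring given to the algorithm, and a local utility function $f$ of arity $c$ on uniform bits, such that
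\[
\E[f]\ge(1-\delta)W,\qquad\text{while the output satisfies}\qquad f(X)\le\delta W.
\]
\end{theorem}
\begin{proof}
Take $K=c$, $t=3/\sqrt\delta$ and $\gamma=1/(2304\cdot3^8)$, so that \eqref{eq:K} holds. On a signed system, let $f$ count the $t$-balanced cliques. Chebyshev's inequality gives $\E[f]\ge(1-1/t^2)W$. Lemma~\ref{lem:main} gives a system on which $f(X)\le9W/t^2=\delta W$.
\end{proof}

For a smaller loss $\eps$ we use cliques that are larger than the terms. An unbalanced clique has bias of order at least $1/\sqrt K$, and a term that samples $k$ of its nodes can detect this with an advantage of order $k/K$. This matches Theorem~\ref{thm:upper} up to polylogarithmic factors.

\begin{theorem}\label{thm:arity}
There is an absolute constant $\gamma'>0$ such that the following holds. For all $k\ge2$ and $\eps\in(0,1/100]$ there is $K=\Theta(k/\eps)$ such that, for every $n\ge n_0(K)$, any deterministic LOCAL algorithm that guarantees $f(X)\ge\E[f]-\eps W$ for all $n$-node instances of arity at most $k$ on uniform bits needs more than $\gamma'k/\eps-2$ rounds. This holds even with unit weights and a given legal $K$-coloring.
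\end{theorem}
\begin{proof}
Let $\ell$ be the largest odd integer with $2\ell\le k$, so $\ell\ge k/5$. Put $K=\lfloor3\ell/\eps\rfloor\ge300\ell$ and $t=16$. On a signed system of order $K$, introduce a term of weight $1$ for every clique $e$ and every tuple $(u_1,\dots,u_{2\ell})\in e^{2\ell}$, with repetitions allowed. Writing $z_i=\sigma_{e,u_i}X_{u_i}$, this term is
\[
\tfrac12\big(1-\Maj(z_1,\dots,z_\ell)\Maj(z_{\ell+1},\dots,z_{2\ell})\big).
\]
Let $\mu(b)$ be the expected majority of $\ell$ independent signs of mean $b$. Then $f(X)/W$ is the average of $\frac12(1-\mu(S_e/K)^2)$ over the cliques.

The function $\mu$ is odd, and differentiating the binomial tail gives $\mu'(b)=a(1-b^2)^{(\ell-1)/2}$. Here $a=\mu'(0)$ is the expected absolute value of a sum of $\ell$ uniform signs, so $\sqrt\ell/2\le a\le\sqrt\ell$ by Khintchine's inequality. Thus $\mu$ is increasing and $\mu(b)^2\le\ell b^2$. By Bernoulli's inequality, also $\mu(b)^2\ge\ell b^2/16$ whenever $\ell b^2\le1$.

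Uniform bits have $\E[S_e^2]=K$, so $\E[f]\ge\frac12(1-\ell/K)W$. For a small enough $\gamma'$, any $r\le\gamma'k/\eps-2$ satisfies \eqref{eq:K}. Lemma~\ref{lem:main} then gives a system on which at least half of the cliques have $|S_e|/K>16/\sqrt K$. As $256\ell\le K$, each of them has $\mu(S_e/K)^2\ge16\ell/K$. Hence $f(X)\le\frac12(1-8\ell/K)W$, and
\[
\E[f]-f(X)\ge\frac{7\ell}{2K}\,W>\eps W.\qedhere
\]
\end{proof}

Since $\log^*n_0(K)\le\log^*K+O(1)$, the two theorems exclude running times $o(c)+O(\log^*n)$ for fixed $\delta$, and $o(k/\eps)+O(\log^*n)$, respectively.

\appendix
\section{Two standard lemmas}

We include the proofs of the two lemmas of Section~\ref{sec:ids}, since their quantitative bounds keep $\log^*n_0(K)$ small. The first follows Margulis \cite{Margulis}, and the second is a form of the box theorem of Erd\H{o}s \cite{Erdos}.

\begin{proof}[Proof of Lemma~\ref{lem:girth}]
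The matrices $P=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $Q=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group. Hence so do the matrices $g_i=P^iQP^{-i}$ for $1\le i\le K^2$. Their entries, and those of their inverses, are polynomial in $K$. A nonempty reduced word of length at most $4K$ in the $g_i$ is therefore a nonidentity matrix with entries of absolute value $2^{O(K\log K)}$. It remains different from the identity modulo a large enough $N=2^{O(K\log K)}$.

Number the edges of the complete bipartite graph with $K$ vertices on each side. Replace each vertex $a$ by the pairs $(a,g)$ with $g\in\mathrm{SL}_2(\mathbb Z/N\mathbb Z)$. If edge $i$ joins $a$ on the left to $b$ on the right, join $(a,g)$ to $(b,gg_i)$ for every $g$. A cycle projects to a closed walk without backtracking, whose label is a nonempty reduced word equal to the identity modulo $N$. So the girth exceeds $4K$.

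Take the left side as the nodes, giving $(a,g)$ the color $a$, and take the right side as the cliques. Every clique has one node of each color, every node lies in $K$ cliques, and each side has at most $KN^4$ vertices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Some color has density at least $1/\chi$. Choose $M$ independent uniform elements of $[N]$ for each coordinate. Applying Jensen's inequality once per coordinate shows that all $M^L$ resulting tuples have this color with probability at least $\chi^{-M^L}$. The probability that some coordinate has a repeated element is at most $LM^2/N$, which is smaller. So some choice gives a monochromatic product without repetitions.
\end{proof}

\end{document}
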